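# The Optimal Length of Modular Translations of Nested Logic Programs into Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearce, Sarsakov, Schaub, Tompits, and Woltran gave a translation of nested logic programs into disjunctive ones which is polynomial, strongly faithful, and modular, where modular means that it commutes with the union of programs. We determine how short the output of such a translation can be when programs are measured in bits, with every occurrence of an atom written out in full. On inputs of length $N$, the known translation has quadratic length in the worst case. We construct one with the same three properties and length $O(N\log N)$. Our main result is that this is optimal: every modular translation has worst-case length $\Omega(N\log N)$, even if it preserves only the existence of answer sets, may use negation in rule heads, and need not be computable. No complexity assumption is involved. Without modularity, length $O(N)$ suffices, so modularity costs exactly a logarithmic factor. The same tight bound holds for translating classical formulas, one at a time, into clauses.

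## 1 Introduction

In the nested logic programs of Lifschitz, Tang, and Turner [11], the head and the body of a rule may be any combination of conjunctions, disjunctions, and default negations. Removing the nesting by distributivity can take exponential space. Pearce *et al.* [15] avoided this by introducing a new atom $\mathbf L_\phi$, called a *label*, for each subexpression $\phi$, in the manner of Tseitin [20]. Their translation $\sigma$ is polynomial and strongly faithful. It is also *modular*, that is,
$$\sigma(\Pi\cup\Pi')=\sigma(\Pi)\cup\sigma(\Pi').$$

In this paper, we ask how small the polynomial can be made. If every atom counts as one symbol, $\sigma$ is already linear. Modularity, however, makes this way of counting misleading. A modular translation cannot take its new atoms from a counter, because it must treat a rule in the same way whichever other rules are present. The translation $\sigma$ avoids clashes by letting each label spell out its expression, and its output can therefore have quadratic length. It is not evident that any overhead is necessary. Different rules might share short atoms, and a disjunctive program might use its minimality check to coordinate them.

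We measure programs by the number of bits in their text, and prove the following for inputs of length $N$:

- there is a polynomial, strongly faithful, and modular translation into disjunctive programs of length $O(N\log N)$;
- every modular translation into generalised disjunctive programs that preserves the existence of answer sets has length $\Omega(N\log N)$ in the worst case, already on single negation-free rules; and
- there is a polynomial and strongly faithful translation of length $O(N)$ if modularity is dropped.

The lower bound also applies to formula-by-formula clausal translations in classical logic. Its proof has a further consequence which does not depend on how atoms are written. Suppose that a polynomial, faithful, and modular translation produces rules with boundedly many literals, as $\sigma$ does. Then it must draw on $2^{\Omega(N)}$ different atoms to translate the constraints of length $N$ over polynomially many input atoms.

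The proof of the lower bound has two parts. The first shows that an answer set of the translation of a large random program predicts, for almost every further constraint, whether adding it destroys consistency. If the translation of that constraint has few long rules and atoms, the prediction takes only a few simultaneous queries, each a disjunction of simple events. The second part shows that so few queries cannot evaluate a random alternating chain of conjunctions and disjunctions. Together, the two parts force $\Omega(N/t)$ rules or atoms of length at least about $t$, over a range of values of $t$, and summation gives the bound.

Earlier negative results on modular translations, notably those of Janhunen [7], show that no such translation exists between certain classes of programs. Here one does exist, and the issue is its length. The labelling technique was extended to arbitrary propositional theories by Cabalar, Pearce, and Valverde [5]; see [16] for an overview. The conditional size bound of Lifschitz and Razborov [10] concerns translations without new atoms, while the theory of CNF encodings in [8] treats one function at a time. We know of no earlier superlinear lower bound for the present problem with unrestricted new atoms.

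Finally, several of our tools come from elsewhere. The upper bounds use the balancing method of Spira [19] and Brent [4], and count distinct pieces as Ganardi *et al.* [6] do. The hard constraints compose Beigel's ODD-MAX-BIT function [2] with indexing, and are analysed by the mind-change technique [1]. Related bounds are known for nonadaptive queries to that function [13] and for Boolean hierarchies in communication complexity [17]; we need an average-case bound for a growing number of queries, which we prove directly. The prediction step adapts Occam's razor from learning theory [3]. Summing a bound over many scales is familiar from work on bounded-depth circuits [18].

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We use the Chernoff bound in the form $\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$, for a binomial variable $Y$ with mean $\mu$.

### 2.1 Logic Programs

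An *expression* is built from atoms and the constants $\top,\bot$ using $\neg,\wedge,\vee$. A *literal* has the form $v$ or $\neg v$, where $v$ is an atom or a constant. A *rule* $r$ is a pair of expressions, written $H(r)\leftarrow B(r)$, and it is a *constraint* if $H(r)=\bot$. A *(nested) program* is a finite set of rules.

A rule is *generalised disjunctive* if its head is a disjunction of literals and its body is a conjunction of literals. It is *disjunctive* if, in addition, no negated atom occurs in its head. The same terms apply to programs consisting of such rules. We write $\mathit{var}(\Pi)$ for the set of atoms of $\Pi$.

A set $I$ of atoms is a classical interpretation, and rules are read as implications. The *reduct* $\Pi^I$ results from $\Pi$ by replacing each outermost subexpression $\neg\psi$ by its truth value under $I$. The set $I$ is an *answer set* of $\Pi$ if it is a minimal model of $\Pi^I$. In that case $I\subseteq\mathit{var}(\Pi)$. We write $\mathit{AS}(\Pi)$ for the collection of answer sets, and call $\Pi$ *consistent* if it has one.

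### 2.2 Equilibrium Logic

An *HT-interpretation* is a pair $\langle I_H,I_T\rangle$ of sets of atoms with $I_H\subseteq I_T$. It is *total* if the two sets coincide. At a world $w\in\{H,T\}$, an atom holds iff it belongs to $I_w$, and the constants, $\wedge$, and $\vee$ are evaluated as usual. At either world, $\neg\phi$ holds iff $\phi$ is classically false under $I_T$.

An *HT-model* of a program makes the head of each rule true at every world at which its body is true. An *equilibrium model* is an HT-model $\langle I,I\rangle$ such that no $\langle J,I\rangle$ with $J\subsetneq I$ is an HT-model.

**Proposition 1 ([14, 9]).** *A set $I$ is an answer set of $\Pi$ iff $\langle I,I\rangle$ is an equilibrium model of $\Pi$.*

An *HT-literal* has the form $v$, $\neg v$, or $\neg\neg v$, for an atom or constant $v$. An expression is in *HT-NNF* if it is a binary tree of conjunctions and disjunctions whose leaves are HT-literals. De Morgan's laws and the replacement of $\neg\neg\neg\phi$ by $\neg\phi$ preserve truth values at both worlds. They bring any expression into HT-NNF in polynomial time, increasing its length by at most a constant factor (cf. [11, 15]).

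## 3 Translations and Their Length

Programs are texts over a fixed finite set of characters, each of which takes a fixed number of bits. Atoms are identifiers. The input alphabet $\mathcal A$ consists of the identifiers formed by the letter $p$ and a binary string, and all other identifiers are available as new atoms.

We write $\|x\|$ for the number of bits in an atom, expression, or rule $x$, and put $\|\Pi\|=\sum_{r\in\Pi}\|r\|$. The lower bound uses just two properties of the way the output is written:

- fewer than $2^{t+1}$ atoms, and fewer than $2^{t+1}$ rules, have length at most $t$;
- the length of a rule is at least the number of its literals, and at least the total length of its atoms.

Apart from the last one, the following notions are those of [15].

**Definition 1.** A *translation* $\rho$ maps programs over $\mathcal A$ to programs. It is

1. *polynomial* if it is computable in polynomial time;
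2. *faithful* if $\mathit{AS}(\Pi)=\{I\cap\mathcal A\mid I\in\mathit{AS}(\rho(\Pi))\}$ for all $\Pi$;
3. *strongly faithful* if $\mathit{AS}(\Pi\cup\Pi')=\{I\cap\mathcal A\mid I\in\mathit{AS}(\rho(\Pi)\cup\Pi')\}$ for all $\Pi,\Pi'$ over $\mathcal A$;
4. *modular* if $\rho(\Pi\cup\Pi')=\rho(\Pi)\cup\rho(\Pi')$ for all $\Pi,\Pi'$; and
5. *consistency-preserving* if $\rho(\Pi)$ is consistent exactly when $\Pi$ is.

Strong faithfulness implies faithfulness, which in turn implies preservation of consistency. We abbreviate $\rho(\{r\})$ to $\rho(r)$. The *length* of $\rho$ is the function
$$\ell_\rho(N)=\max\{\|\rho(\Pi)\| : \|\Pi\|\le N\}.$$

For a program in HT-NNF, the output of $\sigma$ contains the label $\mathbf L_\phi$ of every conjunction and disjunction $\phi$ occurring in the program. Different expressions have different labels. If $\mathbf L_\phi$ is a transcription of $\phi$, then $\ell_\sigma(N)=O(N^2)$, and no other choice of identifiers does better.

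**Proposition 2.** *Whichever distinct identifiers are chosen for the labels, $\ell_\sigma(N)=\Omega(N^2)$.*

*Proof.* Consider the constraint $\bot\leftarrow q_1\vee(q_2\wedge(q_3\vee\cdots q_n))$, where each $q_i$ is drawn at random from two fixed atoms. Its length is $O(n)$. For $2\le j\le n$, the subexpression with $j$ leaves is uniformly distributed over $2^j$ expressions. Its label thus has at least $j-1$ bits with probability at least $1/2$. The expected total length of these labels is $\Omega(n^2)$. ∎

## 4 A Balanced Translation

The quadratic cost arises because a leaf can lie in many subexpressions. We therefore label the parts of a balanced decomposition instead. This requires labels for expressions with a hole.

A *context* $C$ is an expression in HT-NNF in which one leaf has been replaced by the hole $\square$. We write $C[\psi]$ for the result of filling the hole with $\psi$. A *piece* is an expression in HT-NNF or a context other than $\square$. Its *weight* $|P|$ is the total length of its leaves, not counting the hole. The text of $P$ has length $O(|P|)$. Below, $\circ$ stands for $\wedge$ or $\vee$.

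**Lemma 1.** *The following decompositions can be found in polynomial time.*

1. *Every expression $\psi$ in HT-NNF has the form $C[l]$, with $l$ an HT-literal, or the form $C[\phi_1\circ\phi_2]$, where $C,\phi_1,\phi_2$ have weight at most $|\psi|/2$.*
2. *Every context $P\ne\square$ has the form $C_1[\psi\circ C_2]$ or $C_1[C_2\circ\psi]$, where $\psi$ is an expression and the contexts $C_1,C_2$ have weight at most $|P|/2$.*

*Proof.* For Part 1, descend from the root for as long as there is a child of weight greater than $|\psi|/2$, and let $C$ be the context of the node reached.

For Part 2, let $\psi_1,\dots,\psi_n$ be the expressions branching off the path from the root to the hole, in this order. Take $\psi=\psi_j$ for the least $j$ with $|\psi_1|+\dots+|\psi_j|>|P|/2$. ∎

We split an expression that is not an HT-literal by Part 1. We split a context by Part 2, and immediately apply Part 1 to the resulting $\psi$. In both cases, the leaves of the piece are divided among at most five *parts*, ignoring trivial contexts. Each part is an HT-literal or has at most half the weight of the piece.

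An expression $\psi$ receives a label $\mathbf L_\psi$, and a context $C\neq\square$ receives two labels $\mathbf L_C^\bot$ and $\mathbf L_C^\top$. These are pairwise distinct new identifiers transcribing the piece, so their length is linear in its weight. Put
$$C\langle e\rangle=\mathbf L_C^\bot\vee(\mathbf L_C^\top\wedge e),\qquad \square\langle e\rangle=e.$$
According to the two cases of Lemma 1(1), let $e_\psi$ be $C\langle\mathbf L_l\rangle$ or $C\langle\mathbf L_{\phi_1}\circ\mathbf L_{\phi_2}\rangle$.

**Definition 2.** Each label has one *defining expression*:

- $\mathbf L_v:=v$, $\ \mathbf L_{\neg v}:=\neg\mathbf L_v$, and $\mathbf L_{\neg\neg v}:=\neg\mathbf L_{\neg v}$, for an atom or constant $v$;
- $\mathbf L_\psi:=e_\psi$, for any other expression $\psi$ in HT-NNF;
- $\mathbf L_P^b:=C_1\langle e_\psi\circ C_2\langle b\rangle\rangle$, for $b\in\{\bot,\top\}$ and $P$ as in Lemma 1(2).

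The *defining rules* for $z:=\neg u$ are $z\leftarrow\neg u$ and $\bot\leftarrow z\wedge u$. In every other case, $z:=e$ for a negation-free $e$ with at most nine leaves. The defining rules are then $z\leftarrow\kappa$ for each conjunction $\kappa$ of the disjunctive normal form of $e$, and $\delta\leftarrow z$ for each disjunction $\delta$ of its conjunctive normal form.

To obtain $\beta(\Pi)$, bring all heads and bodies of $\Pi$ into HT-NNF and replace each rule $r$ by $\mathbf L_{H(r)}\leftarrow\mathbf L_{B(r)}$. Then add, recursively, the defining rules of all labels that occur.

Thus $\beta(\Pi)$ is a disjunctive program whose rules have boundedly many literals. Since the defining rules of a label depend on that label alone, $\beta$ is modular.

**Lemma 2.** *The translation $\beta$ is strongly faithful.*

*Proof.* We follow the homomorphism argument of [15]. An HT-interpretation satisfies the defining rules for $z:=e$ iff $z$ and $e$ agree at both worlds. The definitions are acyclic. Hence each HT-interpretation $\mathcal I$ over $\mathcal A$ has exactly one extension $\mathcal I^*$ to the labels of $\beta(\Pi)$ that satisfies their defining rules.

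At each world, a context is a monotone function of its hole, so $C[\psi]$ agrees with $C[\bot]\vee(C[\top]\wedge\psi)$. By induction, $\mathbf L_\psi$ and $\mathbf L_C^b$ have under $\mathcal I^*$ the values of $\psi$ and $C[b]$, respectively. Consequently, for $\Pi'$ over $\mathcal A$, the HT-models of $\beta(\Pi)\cup\Pi'$ over $\mathcal A$ and these labels are precisely the extensions $\mathcal I^*$ of the HT-models $\mathcal I$ of $\Pi\cup\Pi'$.

The second component of $\mathcal I^*$ depends only on that of $\mathcal I$, and $\mathcal I^*$ is total iff $\mathcal I$ is. So $\mathcal I\mapsto\mathcal I^*$ is a bijection between the equilibrium models of the two programs. Now apply Proposition 1. ∎

**Theorem 1.** *The translation $\beta$ is polynomial, strongly faithful, and modular, and $\ell_\beta(N)=O(N\log N)$. If modularity is not required, there is a polynomial and strongly faithful translation into disjunctive programs of length $O(N)$.*

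*Proof.* Split a head or body of weight $W$ recursively, and consider the resulting tree of pieces. For each $j$, take the nodes that are not HT-literals and have weight in $[2^j,2^{j+1})$. None of them is a descendant of another, so they cover disjoint sets of leaves. Their total weight is therefore at most $W$, and their number is at most $W/2^j$. The nodes that are HT-literals have total weight $W$.

A piece $P$ contributes defining rules of length $O(|P|)$. Summing over $j$, and then over all heads and bodies, gives the length $O(N\log N)$. The construction clearly takes polynomial time.

For the second claim, number the distinct labels of $\beta(\Pi)$ consecutively and replace them by identifiers of $O(\log N)$ bits. This preserves strong faithfulness. Choose $\varepsilon>0$ so that a piece of weight below $\varepsilon\log N$ has a text of at most $\frac12\log N$ bits. There are $O(\sqrt N)$ different pieces of this kind. By the count above, there are $O(N/\log N)$ heavier pieces. So the program has $O(N/\log N)$ rules defining labels, each with boundedly many literals, and each input atom occurs in just two of them.

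The rules $\mathbf L_{H(r)}\leftarrow\mathbf L_{B(r)}$ also number $O(N/\log N)$. Indeed, only $O(\sqrt N)$ different rules of $\Pi$ can be shorter than $\frac12\log N$ bits. The total length is $O(N)$. ∎

## 5 The Lower Bound

### 5.1 Test Programs

Let $s$ be a positive integer and $d=s^3$. Fix distinct atoms $p_{i,v}\in\mathcal A$ of length $O(\log s)$, for $i\in[s]$ and $v\in[d]$. For $a\in[d]^s$, let $r_a$ be the constraint
$$\bot\leftarrow p_{1,a_1}\vee\bigl(p_{2,a_2}\wedge(p_{3,a_3}\vee\cdots(p_{s,a_s}\circ\bot)\cdots)\bigr),$$
in which odd positions are followed by $\vee$ and even positions by $\wedge$. Its length is $O(s\log s)$.

A set $D\subseteq[s]\times[d]$ determines the interpretation
$$X_D=\{p_{i,v}\mid i\text{ odd},\ (i,v)\in D\}\cup\{p_{i,v}\mid i\text{ even},\ (i,v)\notin D\}.$$
Position $i$ is a *hit* of $a$ if $(i,a_i)\in D$. Put $\mathit{sat}(a,D)=1$ if $X_D$ satisfies $r_a$, and $\mathit{sat}(a,D)=0$ otherwise. The first hit decides the value of the body of $r_a$. Thus $\mathit{sat}(a,D)=0$ iff there is a hit and the first one is odd.

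Let $F_D$ consist of the facts $p\leftarrow\top$ for $p\in X_D$ and the constraints $\bot\leftarrow p$ for the remaining atoms $p=p_{i,v}$. A *test program* consists of some $F_D$ and any set of constraints $r_a$. It is consistent iff $X_D$ satisfies all these constraints. The rules occurring in test programs are the *test rules*.

**Definition 3.** A *test translation* $\rho$ assigns a generalised disjunctive program $\rho(r)$ to each test rule $r$, so that for every test program $\Pi$, the program $\rho(\Pi)=\bigcup_{r\in\Pi}\rho(r)$ is consistent iff $\Pi$ is. It is *$c$-bounded* if each $\rho(r)$ has at most $s^c$ occurrences of literals.

Every modular, consistency-preserving translation into generalised disjunctive programs restricts to a test translation.

In what follows, $c$ is a fixed positive integer, and $s$ exceeds a bound depending only on $c$. Furthermore, $t$ is an integer, and
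$$s^{0.9}\le t\le\frac{s\log s}{24},\qquad k=\Bigl\lfloor\frac{s\log s}{24\,t}\Bigr\rfloor,\qquad \theta=2^{-s^{0.3}}. \tag{1}$$
Note that $1\le k\le s^{0.1}\log s$.

### 5.2 Residual Programs

We first isolate the only property of answer sets that the argument needs. It is a relative of the splitting theorem [12], but it places no condition on where shared atoms occur.

Let $K$ be a set of atoms, let $Z\subseteq K$, and let $\Pi$ be a generalised disjunctive program. The *residual* $\Pi/Z$, relative to $K$, is obtained in two steps:

1. *Drop* every rule having a literal over $K$ that is in the body and false under $Z$, or in the head and true under $Z$.
2. Delete all literals over $K$ from the remaining rules, reading an empty body as $\top$ and an empty head as $\bot$.

**Lemma 3.** *Let $\Pi_1,\Pi_2$ be generalised disjunctive programs such that no atom of $U=\mathit{var}(\Pi_2)\setminus K$ occurs in $\Pi_1$.*

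1. *If $I$ is an answer set of $\Pi_1\cup\Pi_2$, then $\Pi_2/(I\cap K)$ is consistent.*
2. *If $I$ is an answer set of $\Pi_1$ and $\Pi_2/(I\cap K)$ is consistent, then $\Pi_1\cup\Pi_2$ is consistent.*

*Proof.* Let $Y$ be disjoint from $U$, and let $J'\subseteq J\subseteq U$. Directly from the definitions, $\Pi_1^{Y\cup J}=\Pi_1^Y$, and
$$Y\cup J'\models\Pi_2^{Y\cup J}\quad\text{iff}\quad J'\models\bigl(\Pi_2/(Y\cap K)\bigr)^J. \tag{2}$$

For Part 1, take $Y=I\setminus U$ and $J=I\cap U$. By (2), $J$ is a model of $(\Pi_2/(I\cap K))^J$. A model $J'\subsetneq J$ would give a model $Y\cup J'\subsetneq I$ of $(\Pi_1\cup\Pi_2)^I$. So $J$ is an answer set of the residual.

For Part 2, take $Y=I$, which is disjoint from $U$, and let $J$ be an answer set of the residual. Then $Y\cup J$ is a model of $(\Pi_1\cup\Pi_2)^{Y\cup J}$. Let $I'\subseteq Y\cup J$ be any model of this reduct. The set $I'\setminus U\subseteq Y$ is a model of $\Pi_1^Y$, and hence equals $Y$. By (2) and the minimality of $J$, also $I'\cap U=J$. So $Y\cup J$ is an answer set. ∎

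### 5.3 Mind Changes

The next lemma does not involve programs. Let $\Omega$ be a finite probability space carrying a random set $D$ that contains each pair $(i,v)$ independently with probability $1/s$. Let $\mathcal E$ be a non-empty family of events in $\Omega$. These events are arbitrary, and need not be determined by $D$.

**Definition 4.** A sequence $a\in[d]^s$ is *decided* by $\mathcal E$ if there are events $Q_1,\dots,Q_k$, each a union of at most $s^c$ members of $\mathcal E$, and a function $h:2^{[k]}\to\{0,1\}$ such that
$$\Pr_\omega\bigl[\,h(\{m\mid\omega\in Q_m\})\ne\mathit{sat}(a,D)\,\bigr]\le\theta^2.$$

The *queries* $Q_m$ and the function $h$ may depend on $a$, whereas $\mathcal E$ may not.

**Lemma 4.** *If $|\mathcal E|\le2^{3t}$, then $\mathcal E$ decides at most a fraction $2^s s^{-s/8}$ of all sequences $a$.*

*Proof.* We first show that, for most $a$, conditioning on members of $\mathcal E$ leaves hits possible at most positions. We then use these positions to change the value of $\mathit{sat}$ more often than $k$ queries can follow.

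*Step 1: Few positions are blocked.* Let $F$ be an event with $\Pr[F]\ge\theta$, let $i\in[s]$, and put
$$V=\{v\mid\Pr[(i,v)\in D\mid F]<1/(2s)\}.$$
Suppose that $V\neq\emptyset$. The number $Y$ of $v\in V$ with $(i,v)\in D$ is binomial with mean $\mu=|V|/s$. Its mean conditional on $F$ is below $\mu/2$. The inequalities of Markov and Chernoff give
$$\theta/3\le\Pr[Y\le3\mu/4]\le e^{-\mu/32}.$$
Therefore, in all cases,
$$|V|\le32s\ln(3/\theta)\le s^{1.5}. \tag{3}$$

For $1\le i\le s+1$, let $W_i$ be the event that $a$ has no hit before position $i$. It depends on $a$ only through $a_1,\dots,a_{i-1}$. Say that an event $G$ *blocks* position $i$ of $a$ if
$$\Pr[G\cap W_i]\ge\theta\quad\text{and}\quad\Pr[(i,a_i)\in D\mid G\cap W_i]<1/(2s).$$
A tuple $(E_1,\dots,E_k)\in\mathcal E^k$ blocks a position if one of the events $G_j=E_1\cap\dots\cap E_j$, with $0\le j\le k$, does so. Here $G_0=\Omega$.

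Fix a tuple and choose $a$ uniformly. Whether position $i$ is blocked depends only on $a_1,\dots,a_i$. Given $a_1,\dots,a_{i-1}$, it is blocked with probability at most $(k+1)s^{1.5}/d\le1/s$, by (3). So the probability that at least $s/4$ positions are blocked is at most $2^ss^{-s/4}$.

There are at most $2^{3tk}\le s^{s/8}$ tuples. Hence, for all but a fraction $2^ss^{-s/8}$ of the sequences $a$, every tuple blocks fewer than $s/4$ positions. We show that no such $a$ is decided.

*Step 2: Forcing the queries.* Suppose that such an $a$ is decided by means of $Q_1,\dots,Q_k$ and $h$. Put $\theta_j=\frac14s^{-(c+3)j}$. By (1), $\theta_j\ge\theta$ for $j\le k$.

We construct events $E_1,E_2,\ldots\in\mathcal E$, positions $s+1=i_0>i_1>\cdots$, and sets $S_j\subseteq[k]$ with $|S_j|=j$ such that, for $G_j=E_1\cap\dots\cap E_j$,
$$G_j\subseteq Q_m\ \text{ for all }m\in S_j,\qquad\Pr[G_j\cap W_{i_j}]\ge\theta_j. \tag{4}$$
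For $j=0$, this holds with $S_0=\emptyset$, because $(1-1/s)^s\ge1/4$.

Assume that stage $j\le k$ has been reached. Call a position *contrary* if a first hit there makes $\mathit{sat}(a,D)$ differ from $h(S_j)$. The contrary positions are either all the odd ones or all the even ones. Let $i_{j+1}$ be the largest contrary position below $i_j$ that $G_j$ does not block, or $0$ if there is none.

Let $n_j$ be the number of positions strictly between $i_{j+1}$ and $i_j$ that $G_j$ blocks. All contrary positions in this interval are among them, so $i_j-i_{j+1}\le2n_j+2$. The intervals of different stages are disjoint, and $(E_1,\dots,E_j)$ can be extended to a tuple in $\mathcal E^k$. Thus $n_0+\dots+n_j<s/4$, and
$$s+1-i_{j+1}<s/2+2(k+1)\le s.$$
In particular, $i=i_{j+1}$ is not $0$.

Since $W_i\supseteq W_{i_j}$, we have $\Pr[G_j\cap W_i]\ge\theta_j\ge\theta$. As $G_j$ does not block $i$, the event
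$$T=G_j\cap W_i\cap\{(i,a_i)\in D\}$$
has probability at least $\theta_j/(2s)$. On $T$, the first hit is $i$, so $\mathit{sat}(a,D)\ne h(S_j)$. Remove from $T$ the outcomes on which $h$ errs, which have probability at most $\theta^2\le\theta_j/(4s)$. At each remaining outcome, the set of true queries contains $S_j$ and differs from it.

The queries are made up of at most $ks^c\le s^{c+1}$ members of $\mathcal E$ in all. Hence some $Q_m$ with $m\notin S_j$ includes a member $E_{j+1}$ such that
$$\Pr[T\cap E_{j+1}]\ge\frac{\theta_j}{4s^{c+2}}\ge\theta_{j+1}.$$
This establishes (4) for $S_{j+1}=S_j\cup\{m\}$. At stage $j=k$, however, $S_k=[k]$ and no such $m$ exists, a contradiction. ∎

### 5.4 Shared and Private Atoms

A *stock* is a set $\mathcal S$ of atoms and rules which contains all atoms of each of its rules. For instance, the atoms and rules up to a given length form a stock. We show that no small stock can supply nearly all of the translation of a typical constraint.

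**Lemma 5.** *Let $\rho$ be a $c$-bounded test translation, and let $\mathcal S$ be a stock with $|\mathcal S|\le2^t$. Then, for at least half of all $a\in[d]^s$, the atoms and rules of $\rho(r_a)$ that lie outside $\mathcal S$ number at least $k$.*

*Proof.* Call $a$ *light* if they number fewer than $k$. We construct a family $\mathcal E$ that decides all light sequences, apart from a fraction $o(1)$ of $[d]^s$. Put $\Delta=\lceil s^{0.4}\rceil$ and $\eta=2^{-\Delta}$.

*Step 1: Separating frequent from rare atoms.* The *frequency* of an atom is the fraction of all $a$ for which it occurs in $\rho(r_a)$. Consider the numbers $\lambda=t,\,t+6\Delta,\,t+12\Delta,\dots$ not exceeding $2t$. There are more than $t/(6\Delta)$ of them, and the intervals $(2^{-\lambda-6\Delta},2^{-\lambda}]$ are pairwise disjoint.

For light $a$, fewer than $k$ of these intervals contain the frequency of an atom in $\mathit{var}(\rho(r_a))\setminus\mathcal S$. By averaging, we can fix $\lambda$ so that the light sequences having such an atom in its interval form at most a fraction $6k\Delta/t$ of $[d]^s$. Call the other light sequences *good*.

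Let $K$ consist of the atoms in $\mathcal S$, the atoms of frequency greater than $2^{-\lambda}$, and the atoms in the translations of the $2s^4$ rules that can occur in some $F_D$. The frequencies of all atoms sum to at most $s^c$, so
$$|K|\le2^t+s^c2^\lambda+2s^{c+4}\le2^{\lambda+\Delta}.$$
For good $a$, the set $U_a=\mathit{var}(\rho(r_a))\setminus K$ has fewer than $k$ atoms, each of frequency at most $2^{-\lambda-6\Delta}$. Say that $Z\subseteq K$ *accepts* $a$ if the residual $\rho(r_a)/Z$ is consistent.

*Step 2: A random test program.* Let $M=2^{\lambda+3\Delta}$. An outcome $\omega\in\Omega$ consists of a set $D$, distributed as in Section 5.3, and uniform sequences $b_1,\dots,b_M\in[d]^s$, all chosen independently. The test program
$$\Pi_\omega=F_D\cup\{r_{b_m}\mid m\in[M],\ \mathit{sat}(b_m,D)=1\}$$
is consistent. For each $\omega$, fix an answer set $I_\omega$ of $\rho(\Pi_\omega)$, and put $Z_\omega=I_\omega\cap K$.

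For a good $a$, the probability that an atom of $U_a$ occurs in $\rho(r_b)$ for one of at most $M$ uniform sequences $b$ is at most
$$kM2^{-\lambda-6\Delta}=k\eta^3\le\eta^2. \tag{5}$$

*Step 3: The answer set predicts further constraints.* Let $a$ be uniform and independent of $\omega$. Say that $Z_\omega$ *errs* on $a$ if it accepts $a$ although $\mathit{sat}(a,D)=0$, or fails to accept $a$ although $\mathit{sat}(a,D)=1$. We claim that
$$\Pr_{a,\omega}[\,a\text{ is good and }Z_\omega\text{ errs on }a\,]\le5\eta. \tag{6}$$

Consider an error of the first kind. If no atom of $U_a$ occurred in $\rho(\Pi_\omega)$, then $\rho(\Pi_\omega)\cup\rho(r_a)$ would be consistent by Lemma 3(2). But this is the translation of the inconsistent test program $\Pi_\omega\cup\{r_a\}$. As the atoms of $\rho(F_D)$ lie in $K$, an atom of $U_a$ must occur in some $\rho(r_{b_m})$. By (5), these errors contribute at most $\eta^2$.

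For errors of the second kind, fix $D$. For $Z\subseteq K$, let $R_Z$ be the set of good $a$ with $\mathit{sat}(a,D)=1$ that $Z$ does not accept. Say that an index $m$ *collides* if $b_m$ is good and an atom of $U_{b_m}$ occurs in $\rho(r_{b_{m'}})$ for some $m'\ne m$.

If $b_m\in R_{Z_\omega}$, then $m$ collides. Otherwise, we could apply Lemma 3(1) with $\Pi_2=\rho(r_{b_m})$, and with $\Pi_1$ the translation of $F_D$ and of the constraints that the other indices contribute to $\Pi_\omega$. It would show that $Z_\omega$ accepts $b_m$.

By (5), the expected number of colliding indices is at most $\eta^2M$. So, except with probability $2\eta$, fewer than $\eta M/2$ indices collide. On the other hand, if a fixed $R_Z$ has density at least $\eta$ in $[d]^s$, then it contains $b_m$ for at least $\eta M/2$ indices $m$, except with probability $e^{-\eta M/8}$. This holds for all such $Z$ simultaneously, except with probability
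$$2^{|K|}e^{-\eta M/8}\le2^{2^{\lambda+\Delta}}e^{-2^{\lambda+2\Delta}/8}\le\eta.$$
Hence $R_{Z_\omega}$ has density below $\eta$, except with probability $3\eta$. Errors of the second kind thus contribute at most $4\eta$, and (6) follows.

By Markov's inequality, the good sequences $a$ on which $Z_\omega$ errs with probability greater than $\theta^2$ form at most a fraction $5\eta/\theta^2$ of $[d]^s$.

*Step 4: Acceptance takes $k$ queries.* Let $\mathcal E$ consist of the events "$z\in Z_\omega$" and "$z\notin Z_\omega$", for $z\in K$, and the events "$Z_\omega$ violates $r$", for rules $r\in\mathcal S$. Then
$$|\mathcal E|\le2^{2t+\Delta+1}+2^t\le2^{3t}.$$

For good $a$, let $Q_1$ be the event that $Z_\omega$ violates some rule of $\rho(r_a)\cap\mathcal S$. For each of the at most $k-1$ other rules of $\rho(r_a)$, take as a further query the event that this rule is dropped in forming $\rho(r_a)/Z_\omega$. Add empty queries, if necessary, to have $k$ in all. Each query is a union of at most $s^c$ members of $\mathcal E$.

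These queries determine whether $Z_\omega$ accepts $a$. A rule in $\mathcal S$ has all its atoms in $K$, so it makes the residual inconsistent if it is violated, and has no effect otherwise. Any other rule is either dropped or leaves a remainder that does not depend on $Z_\omega$.

Consequently, every good $a$ on which $Z_\omega$ errs with probability at most $\theta^2$ is decided by $\mathcal E$. By Lemma 4, the fraction of light sequences is at most
$$\frac{6k\Delta}{t}+\frac{5\eta}{\theta^2}+2^ss^{-s/8}.$$
By (1), this tends to $0$ as $s$ grows, uniformly in $t$. ∎

### 5.5 Main Result

It remains to apply Lemma 5 at many scales.

**Theorem 2.** *Every modular, consistency-preserving translation $\rho$ of nested programs into generalised disjunctive programs satisfies $\ell_\rho(N)=\Omega(N\log N)$. The bound is attained on programs consisting of one negation-free rule.*

*Proof.* For large $N$, choose $s=\Theta(N/\log N)$ so that every test rule has length at most $N$. We use only that $\rho$ is a test translation. If the translation of some test rule is longer than $s^2$, we are done. Otherwise, $\rho$ is $2$-bounded.

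Let $n_a(t)$ be the number of distinct atoms and rules of $\rho(r_a)$ whose length exceeds $t-2$. An atom or rule of length $n$ is counted for exactly $n$ values $t\ge2$, and so
$$\sum_{t\ge2}n_a(t)\le2\,\|\rho(r_a)\|.$$

The atoms and rules of length at most $t-2$ form a stock with fewer than $2^t$ elements. For each integer $t$ with $s^{0.9}\le t\le s$, Lemma 5 therefore gives $n_a(t)\ge k\ge s\log s/(48t)$ for at least half of all $a$. Averaging over $a$, we obtain
$$\mathbb E_a\,\|\rho(r_a)\|\ \ge\ \sum_{s^{0.9}\le t\le s}\frac{s\log s}{192\,t}\ =\ \Omega(s\log^2s)\ =\ \Omega(N\log N).\qquad∎$$

Together with Theorem 1, this settles the question raised in the introduction.

**Corollary 1.** *The optimal length of a polynomial, modular translation of nested programs into disjunctive programs is $\Theta(N\log N)$, whether it is required to be strongly faithful, faithful, or consistency-preserving.*

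The bound carries over to classical logic.

**Corollary 2.** *Let $\gamma$ assign a finite set of clauses to each expression over $\mathcal A$, so that every finite set $\Phi$ of expressions is satisfiable iff $\bigcup_{\phi\in\Phi}\gamma(\phi)$ is. Then $\gamma$ has worst-case length $\Omega(N\log N)$ bits on expressions of length at most $N$. Some polynomial-time $\gamma$ of this kind has length $O(N\log N)$.*

*Proof.* Read each test rule as an expression and apply $\gamma$. Write each resulting clause as a constraint, and add $z\vee\neg z\leftarrow\top$ for each of its atoms $z$. This increases the length by a constant factor. A union of such programs is consistent iff the clauses are satisfiable, and a test program is consistent iff it is classically satisfiable. We have thus obtained a test translation, to which the proof of Theorem 2 applies.

For the upper bound, read the rules of $\beta(\phi\leftarrow\top)$ as clauses. Classical models correspond to total HT-models, so correctness follows from the proof of Lemma 2. ∎

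Lemma 5 also yields a bound that makes no reference to the length of identifiers.

**Corollary 3.** *Let $\rho$ be a $c$-bounded test translation, for fixed $c$. If the programs $\rho(r_a)$ together use $A$ atoms, and each of their rules has at most $w$ literals, then $w\log(A+2)=\Omega(s\log s)$. In particular, bounded $w$ requires $A=2^{\Omega(s\log s)}$.*

*Proof.* The atoms and rules of all the programs $\rho(r_a)$ form a stock of size $(A+2)^{O(w)}$. No $\rho(r_a)$ has anything outside this stock. By Lemma 5 with $t=\lfloor s\log s/24\rfloor$, its size exceeds $2^t$. ∎

We close with a remark on the two translations compared in [15]. On the constraints $r_a$, both have polynomial size, and they lie at opposite ends of this trade-off. Distributivity gives $w=O(s)$ and $A\le s^4$, whereas $\sigma$ gives $w=O(1)$ and $A=2^{O(s\log s)}$. In both cases, $w\log A$ is optimal up to a constant factor.

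## 6 Conclusion

We have determined the length, in bits, of translations from nested into disjunctive logic programs. Labelling all subexpressions costs $\Theta(N^2)$, the best modular translation costs $\Theta(N\log N)$, and a non-modular translation achieves $O(N)$. The lower bound is caused by modularity alone. Weakening strong faithfulness to preservation of consistency does not affect it, and neither does allowing negation in heads or unlimited computation.

The result concerns modularity as an exact equation between programs, and output in which atoms are written in full. A compiler that keeps a symbol table across rules, or that renames new atoms apart when modules are combined, is not subject to it. Moreover, the proof uses correctness on test programs with exponentially many rules. It therefore does not exclude shortening labels by hashing, when correctness is needed only with high probability on a given program. We leave open the optimal length of a deterministic modular translation that has to be correct only for programs with polynomially many rules of length $N$.

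## References

1. R. Beigel. Bounded queries to SAT and the Boolean hierarchy. *Theoretical Computer Science* 84, 1991.
2. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.
4. R. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21, 1974.
5. P. Cabalar, D. Pearce, and A. Valverde. Reducing propositional theories in equilibrium logic to logic programs. In *Proc. EPIA*, 2005.
6. M. Ganardi, D. Hucke, A. Jeż, M. Lohrey, and E. Noeth. Constructing small tree grammars and small circuits for formulas. arXiv:1407.4286.
7. T. Janhunen. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16, 2006.
8. A. Krapivin, B. Przybocki, and B. Subercaseaux. The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.
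9. V. Lifschitz, D. Pearce, and A. Valverde. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 2001.
10. V. Lifschitz and A. Razborov. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7, 2006.
11. V. Lifschitz, L. Tang, and H. Turner. Nested expressions in logic programs. *Annals of Mathematics and Artificial Intelligence* 25, 1999.
12. V. Lifschitz and H. Turner. Splitting a logic program. In *Proc. ICLP*, 1994.
13. N. Mande, S. Sanyal, and S. Sherif. One-way communication complexity and non-adaptive decision trees. arXiv:2105.01963, 2021.
14. D. Pearce. A new logical characterisation of stable models and answer sets. In *Non-Monotonic Extensions of Logic Programming*, 1997.
15. D. Pearce, V. Sarsakov, T. Schaub, H. Tompits, and S. Woltran. A polynomial translation of logic programs with nested expressions into disjunctive logic programs: Preliminary report. arXiv:cs/0207071, 2002.
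16. D. Pearce, H. Tompits, and S. Woltran. Characterising equilibrium logic and nested logic programs: Reductions and complexity. arXiv:0906.2228, 2009.
17. T. Pitassi, M. Shirley, and T. Watson. Nondeterministic and randomized Boolean hierarchies in communication complexity. In *Proc. ICALP*, 2020.
18. P. Pudlák. Communication in bounded depth circuits. *Combinatorica* 14, 1994.
19. P. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proc. 4th Hawaii Symposium on System Sciences*, 1971.
20. G. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1970.
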